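\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ac}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Mis}{\mathrm{MissErr}}
\newcommand{\Abs}{\mathrm{AbsErr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTc}{\mathrm{OPT}_{\mathrm{cen}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Agnostic Learning under Adaptive Injections:\\ Optimal Tradeoffs and Equivalence to Realizable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online classification with abstention when an adaptive adversary injects instances into an i.i.d.\ stream from an unknown distribution and chooses all the labels. For classes with brackets of bounded VC dimension and polynomial bracketing numbers, Montasser (2026) obtained excess misclassification error $\tilde O(T^{(1+\alpha)/2})$ with $\tilde O(T^{1-\alpha})$ abstentions on i.i.d.\ rounds. These bounds balance at $T^{2/3}$. We reduce the first bound to $O(T^\alpha)$. In particular, both errors are $O(\sqrt T)$, with no logarithmic factor, for halfspaces and threshold networks of fixed size. For halfspaces this is optimal. We then remove the bracketing assumption: an arbitrary class is agnostically learnable against adaptive adversaries if and only if it is learnable against those that keep the labels consistent with the class. Finally, we show that the exponent $(1+\alpha)/2$ cannot be improved when the benchmark is charged only on the rounds where the learner predicts.
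\end{abstract}

\section{Introduction}

Finite VC dimension suffices for predicting the labels of an i.i.d.\ sequence. On an adversarial sequence one needs finite Littlestone dimension, which even thresholds lack \cite{Lit88,BPS09}. The adversarial injection model of Goel, Hanneke, Moran and Shetty \cite{GHMS23} uses abstention to narrow this gap. An adversary mixes instances of its choice into a stream of \emph{clean} i.i.d.\ instances, without saying which are which. The learner pays for every wrong prediction ($\Mis$), but pays for an abstention only when the instance is clean ($\Abs$).

When the labels come from a hypothesis in the class $\Hc$, much is known. If the clean distribution is unknown, some classes of VC dimension one force $\Mis\gtrsim T^\alpha$ or $\Abs\gtrsim T^{1-\alpha}$ in expectation \cite{EG26,YB26}. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} attain this tradeoff for all VC classes against oblivious adversaries. Against adaptive adversaries they attain it up to logarithmic factors for structured classes such as halfspaces.

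Montasser \cite{Mon26} introduced the \emph{agnostic} problem. Here the labels are arbitrary, and $\Mis$ is compared with the number $\OPT$ of errors of the best hypothesis. His algorithm handles adaptive adversaries, provided that $\Hc$ can be covered by few brackets taken from a VC class. Its balanced rate is $\tilde O(\sqrt T)$ when $\OPT=0$ and $\tilde O(T^{2/3})$ in general. This leads to our question:
\begin{center}
\emph{Against an adaptive adversary, do arbitrary labels worsen the achievable rates,\\ or change which classes can be learned?}
\end{center}

\subsection{Our Contributions}

\paragraph{Results.} The formal statements are in Section~\ref{sec:results}, and Table~\ref{tab} compares the rates.
\begin{itemize}
\item Theorem~\ref{thm:main} shows, under the assumptions of \cite[Theorem~1]{Mon26}, that its realizable guarantee can be achieved with arbitrary labels. For polynomial bracketing numbers it also removes the factor $\log T$ from the misclassification bound.
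\item Theorem~\ref{thm:equiv} replaces the bracketing assumption by a necessary and sufficient condition for sublinear errors: learnability when $\OPT=0$. The reduction is black-box, but its rates are much slower than those of Theorem~\ref{thm:main}.
\item Theorem~\ref{thm:lower} shows that our tradeoff for halfspaces in $\R^d$, $d\ge2$, is optimal up to a factor $O(\log d)$ and the additive term in the abstention bound. It also shows that the bound of \cite[Theorem~2]{Mon26} for the stricter benchmark $\OPTc$ is optimal up to logarithmic factors.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Labels & $\E[\Mis-\OPT]$ & $\E[\Abs]$\\
\midrule
\cite[Theorem 1]{Mon26} & arbitrary & $\sqrt{T^{1+\alpha}\log N}$ & $T^{1-\alpha}+d_\Bc\log^2T$\\
\cite[Theorem 1]{Mon26} & $\OPT=0$ & $T^{\alpha}\log N$ & $T^{1-\alpha}+d_\Bc\log^2T$\\
\midrule
Theorem \ref{thm:main}(a) & arbitrary & $T^{\alpha}\log N$ & $T^{1-\alpha}+d_\Bc\log^2T$\\
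Theorem \ref{thm:main}(b) & arbitrary & $T^{\alpha}\Lambda$ & $T^{1-\alpha}+d_\Bc\log^3T$\\
\bottomrule
\end{tabular}
\caption{Bounds against adaptive adversaries, with constants omitted. Here $N\ge2$ is the bracketing number at scale $1/(2T)$, and $d_\Bc$ is the VC dimension of the brackets. For halfspaces in $\R^d$ we have $\log N\lesssim d\log(2dT)$ and $\Lambda\lesssim d\log(2d)$.}
\label{tab}
\end{table}

\paragraph{Techniques.}
\begin{itemize}
\item From \cite{Mon26} we take the view of a bracket as an abstaining expert, and the use of uniform convergence for brackets fitted to contaminated data. We maintain brackets at every dyadic time scale and combine them by nested exponential weights. On the short time scales we cancel regret by abstaining. The main step is to show that few of these abstentions fall on clean rounds.
\item For the equivalence, we run a realizable learner on a sparse subsample of the past, labeled by a guess of the best hypothesis. The labels can steer the guess toward hypotheses on which that learner abstains. We use the VC dimension to construct guesses that have low regret and change little on most time scales.
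\end{itemize}

\subsection{Related Literature}

\paragraph{Adversarial injections.} The closest work is \cite{Mon26}. The papers \cite{GHMS23,EG26,YB26,BEGNY26} assume a target hypothesis that is fixed in advance. For halfspaces and adaptive injections, \cite{BEGNY26} obtain $O(T^\alpha+d^5\log^5T)$ mistakes and $O(d^5T^{1-\alpha}\log^5T)$ abstentions. In the oblivious case they remove logarithms by giving priority to old instances. Our Lemma~\ref{lem:age} applies a related principle to brackets.

\paragraph{Abstention and expert advice.} Neu and Zhivotovskiy \cite{NZ20} showed that abstention can absorb the mixability gap of exponential weights. Setting the learning rate from the cumulative gap is the AdaHedge method \cite{REGK14}, which van der Hoeven \cite{vdH20} combined with abstention. In \cite{NZ20,vdH20} the cost of abstaining is visible to the learner, whereas here it is hidden. Hierarchies of exponential weights are a known way to implement chaining \cite{GG15,CGGG17}.

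\paragraph{Agnostic-to-realizable reductions.} The classical online reduction \cite{BPS09} aggregates simulations of a realizable learner. It does not directly control $\Abs$, because a changing mixture may abstain often even though each simulation rarely does. Our proof uses minimax duality with an entropy analysis of posterior sampling, as in \cite{RVR16,BDKP15}, and a random time scale, as in \cite{Dru13,QV19}.

\section{Preliminaries and Technical Definitions}

\paragraph{Problem Setup.} We use the protocol of \cite{Mon26}. A nonempty class $\Hc\subseteq\{0,1\}^\X$ and a horizon $T\ge2$ are known, and a distribution $D$ on $\X$ is fixed but unknown. Round $t$ has three steps.
\begin{enumerate}
\item The adversary picks a hidden bit $c_t$. If $c_t=0$, the round is clean and $x_t$ is a fresh draw from $D$. Otherwise the adversary picks $x_t$.
\item Having seen $x_t$, the adversary picks $y_t\in\{0,1\}$.
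\item The learner sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, and then sees $y_t$.
\end{enumerate}
Each choice of the adversary may depend on the whole past. We set
\begin{align*}
\Mis&=\sum_t\1[\hat y_t=1-y_t], & \Abs&=\sum_t\1[c_t=0,\ \hat y_t=\perp],\\
\OPT&=\min_{h\in\Hc}\sum_t\1[h(x_t)\ne y_t], & \OPTc&=\min_{h\in\Hc}\sum_{t:\,\hat y_t\ne\perp}\1[h(x_t)\ne y_t].
\end{align*}
Let $\mathsf H_t$ be the full history before $x_t$ is produced, including $c_t$. We may generate the clean instances in advance as an i.i.d.\ sequence $Z_1,Z_2,\dots$, whose next element is revealed whenever $c_t=0$. We assume that $\X$ is standard Borel and make the usual measurability assumptions. Logarithms are natural, and $\lesssim$ hides absolute constants.

\paragraph{Brackets.} A bracket $b=(b^-,b^+)$ is a pair of binary functions with $b^-\le b^+$. It \emph{contains} $h$ if $b^-\le h\le b^+$. At $x$ it predicts $b^-(x)$ if $b^-(x)=b^+(x)$, and abstains otherwise. Thus a bracket containing $h$ never contradicts $h$.

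\begin{definition}[Bracket class \cite{Mon26}]
An $\varepsilon$-bracketing for $D$ is a family of brackets, each abstaining with $D$-probability at most $\varepsilon$, such that each $h\in\Hc$ is contained in one of them. Given $\Bc\subseteq\{0,1\}^\X$, let $N(\varepsilon)$ be the least integer such that every $D$ has an $\varepsilon$-bracketing in $\Bc\times\Bc$ of at most this size. We call $\Bc$ a bracket class for $\Hc$ if $N(\varepsilon)$ is finite for all $\varepsilon\in(0,1)$.
\end{definition}

\begin{definition}[Learnability]\label{def:learn}
An adversary is \emph{realizable} if it always ensures $\OPT=0$. A \emph{$(\mu,\nu)$-learner} for horizon $n$ has $\E[\Mis]\le\mu n$ and $\E[\Abs]\le\nu n$ for every $D$ and every realizable adversary. The class is \emph{realizably learnable} if it has such learners with $\mu,\nu\to0$ as $n\to\infty$. It is \emph{agnostically learnable} if $\E[\Mis-\OPT]\le o(T)$ and $\E[\Abs]\le o(T)$ can be achieved together, uniformly over all $D$ and all adversaries.
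\end{definition}

As in \cite{Mon26}, a realizable adversary need not commit to a hypothesis in advance.

\section{Main Results}\label{sec:results}

Our first result attains the realizable tradeoff with arbitrary labels.

\begin{theorem}\label{thm:main}
Let $\Bc$ be a bracket class for $\Hc$ of VC dimension at most $d_\Bc$, where $d_\Bc\ge1$, and let $\alpha\in[0,1]$. For every $D$ and every adaptive adversary, Algorithm~1 satisfies
\[
\E[\Mis-\OPT]\lesssim\Lambda\,T^\alpha
\qquad\text{and}\qquad
\E[\Abs]\lesssim T^{1-\alpha}+\kappa\,d_\Bc\log^2T,
\]
where the two versions of the algorithm have
\begin{enumerate}
\item[(a)] $\Lambda=1+\log N(1/(2T))$ and $\kappa=1$;
\item[(b)] $\Lambda=1+\sup_{1/(2T)\le\varepsilon<1}\varepsilon^{1/30}\log N(\varepsilon)$ and $\kappa=1+\lceil\log_2T\rceil$.
\end{enumerate}
\end{theorem}

In version (b), $\Lambda$ is bounded independently of $T$ whenever $N(\varepsilon)$ is polynomial in $1/\varepsilon$. We now define the objects that the algorithm maintains.

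\paragraph{Blocks.} Round $T$ and $T^{1-\alpha}$ up to powers of two, called $\bar T$ and $a$. If $a<\Lambda$, then $\Lambda T^\alpha\ge T$ and the algorithm simply predicts $0$. So assume $a\ge\Lambda$. Put $\tau_k=2^{-k}\bar T$, and define $K$ by $\tau_K=a$. For $0\le k\le K$, the \emph{blocks of level $k$} are the consecutive intervals of length $\tau_k$ that partition $[\bar T]$. They form a binary tree.

Let $k^*\le K$ be the least level with $\tau_{k^*}\le a^2/\Lambda$. Levels $k<k^*$ and their blocks are \emph{coarse}, and the others are \emph{fine}. Set
\[
\rho_k=1+\min\{|k-k^*|,\ K-k\},\qquad \ell_k=\Lambda\,2^{\rho_k/2}.
\]
When a block $I$ of level $k$ begins, it receives a smallest bracketing $\Bc_I\subseteq\Bc\times\Bc$ for an empirical distribution:
\begin{itemize}
\item in version (a), that of all earlier instances, at scale $1/(2T)$;
\item in version (b), that of the last $8^{\rho_k}\tau_k$ instances (all of them if there are fewer), at scale $\max\{8^{-5\rho_k},1/(2T)\}$.
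\end{itemize}
Blocks that begin at round $1$ receive only the bracket that always abstains. In all cases $\log|\Bc_I|\le\ell_k$.

Each block also has a counter $\Gamma_I$, initially $\sqrt{\ell_k\tau_k}$ if $I$ is coarse and $0$ if $I$ is fine. Its learning rate is always
\[
\eta_I=\frac{\ell_k}{8\ell_k+\Gamma_I}\le\frac18 .
\]

\paragraph{Chains and potentials.} Given nested blocks $I_0\supset\dots\supset I_{k-1}$ of levels $0,\dots,k-1$, a \emph{chain} of length $k$ is a tuple $\pi\in\Bc_{I_0}\times\dots\times\Bc_{I_{k-1}}$. It predicts with its first bracket that does not abstain, and abstains if there is none. We write $\pi b$ for $\pi$ extended by $b$.

For a block $I$ and a chain $\pi$ for its proper ancestors, define
\begin{equation}\label{eq:pot}
\Phi_I(\pi)=-\frac1{\eta_I}\log\Bigl(\frac1{|\Bc_I|}\sum_{b\in\Bc_I}e^{-\eta_IL_I(\pi b)}\Bigr).
\end{equation}
At level $K$, $L_I(\pi b)$ is the number of misclassifications that $\pi b$ has made so far in $I$. At the other levels, it is the sum of $\Phi_{I'}(\pi b)$ over the children $I'$ of $I$ that have begun.

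\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Chained brackets.} In round $t$, let $I_0\supset\dots\supset I_K$ be the blocks containing $t$.
\begin{enumerate}
\item Define a random chain with prefixes $\Pi_0,\dots,\Pi_{K+1}$. The prefix $\Pi_0$ is empty. Given $\Pi_k=\pi$, we have $\Pi_{k+1}=\pi b$ with probability proportional to $\exp(-\eta_{I_k}L_{I_k}(\pi b))$.
\item Receive $x_t$. For $v\in\{0,1,\perp\}$, let $P_v$ be the probability that $\Pi_{K+1}$ outputs $v$ at $x_t$.
\item For $y\in\{0,1\}$ and $\pi$ of length $K+1$, let $\delta^y(\pi)=\1[\pi\text{ predicts }1-y\text{ at }x_t]$. For $\pi$ of length $k\le K$, let
\[
\delta^y(\pi)=-\eta_{I_k}^{-1}\log\E_\Pi\bigl[\exp(-\eta_{I_k}\delta^y(\Pi_{k+1}))\,\big|\,\Pi_k=\pi\bigr].
\]
Define the \emph{gaps} $\gamma_k=\sum_{y}\E_\Pi[\delta^y(\Pi_{k+1})-\delta^y(\Pi_k)]$, and let $\bar\gamma=\sum_{k=k^*}^K\gamma_k$.
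\item Output each $v\in\{0,1\}$ with probability $(P_v-2\bar\gamma)_+$, and $\perp$ with the remaining probability.
\item Receive $y_t$ and update the misclassification counts. Call the round \emph{contested} if $\min\{P_0,P_1\}\ge2\bar\gamma$. In that case, add $\gamma_k$ to $\Gamma_{I_k}$ for every fine level $k$.
\end{enumerate}}}
\medskip

Our second result makes no assumption about brackets. Error rates that are achievable at a single horizon with realizable labels are achievable asymptotically with arbitrary labels.

\begin{theorem}\label{thm:equiv}
Let $\Hc$ have VC dimension at most $d$, where $d\ge1$, and a $(\mu,\nu)$-learner for some horizon $n$. For every integer $J\ge2$ and every $T\ge(n^4J)^{J+1}$, there is a learner such that, for every $D$ and every adaptive adversary,
\[
\E[\Mis-\OPT]\le(\mu+\zeta)T,\qquad \E[\Abs]\le(\nu+\zeta)T,\qquad
\zeta\lesssim\Bigl(\frac{d\log(nJ)}J\Bigr)^{1/4}.
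\]
Consequently, an arbitrary class is agnostically learnable if and only if it is realizably learnable.
\end{theorem}

\subsection{Refined Guarantees for Halfspaces and Their Compositions}

For halfspaces in $\R^d$, the unions and intersections of at most $d+2$ halfspaces form a bracket class with $N(\varepsilon)\le(2d/\varepsilon)^{O(d)}$ and $d_\Bc\lesssim d^2\log(2d)$ \cite{BKMS21}; see \cite[Lemma~1]{Mon26}. Theorem~\ref{thm:main}(b) therefore gives the following.

\begin{corollary}[Halfspaces]\label{cor:half}
For halfspaces in $\R^d$ and every $\alpha\in[0,1]$, Algorithm~1 achieves
\[
\E[\Mis-\OPT]\lesssim T^\alpha d\log(2d),\qquad
\E[\Abs]\lesssim T^{1-\alpha}+d^2\log(2d)\log^3T .
\]
In particular, both can be made $O\bigl(\sqrt{Td\log(2d)}+d^2\log(2d)\log^3T\bigr)$.
\end{corollary}

Consider next the functions $f(h_1,\dots,h_k)$, where the $h_i$ are halfspaces and $f$ ranges over a class of VC dimension $d'$. This covers threshold networks with $k$ first-layer units. The construction in \cite[Lemma~2]{Mon26} gives $N(\varepsilon)\le e2^{kd'}(2dk/\varepsilon)^{O(dk)}$. Its brackets are Boolean functions of $2k(d+2)$ halfspaces, so they form a VC class. Hence $\Lambda\lesssim k(d'+d\log(2dk))$, and both errors are $O(\sqrt T)$ for each fixed class of this form.

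\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Hc$ be the halfspaces in $\R^d$, and let $d\le A\le T/17$. Suppose a learner has $\E[\Abs]\le A$ for every $D$ and every adversary.
\begin{enumerate}
\item[(a)] If $d\ge2$ or $A\le\sqrt{dT/17}$, some adversary forces $\E[\Mis-\OPT]\gtrsim dT/A$.
\item[(b)] Some adversary forces $\E[\Mis-\OPTc]\gtrsim T\sqrt{d/A}$.
\end{enumerate}
\end{theorem}

So in every fixed dimension, the minimax value of $\max\{\E[\Mis-\OPT],\E[\Abs]\}$ is $\Theta(\sqrt T)$. For $A=T^{1-\alpha}$, part (b) gives $\sqrt{dT^{1+\alpha}}$. This matches the bound $\sqrt{dT^{1+\alpha}\log(2dT)}$ of \cite{Mon26} up to the logarithm, even though our learner sees every label.

\section{Overview of Our Algorithmic Approach}

\paragraph{Warmup: a single time scale.} Suppose we refit the brackets and restart exponential weights every $\tau$ rounds, as in \cite{Mon26}. Ignore logarithms and class-dependent factors. About $\tau$ clean instances may arrive before the brackets fit $D$, and each of the $T/\tau$ blocks costs $\sqrt\tau$ in regret. Balancing gives $T^{2/3}$.

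An abstention on a round where the experts disagree lowers $\Mis$ and leaves $\OPT$ unchanged. About $\sqrt\tau$ such abstentions reduce the regret of a block to a constant. However, if all rounds are clean, these abstentions cost as much as the regret they remove.

\paragraph{Challenge: keeping the extra abstentions off clean rounds.} In a chain, the brackets of a short block matter only where those of all longer blocks abstain. Once a longer block starts with many clean instances behind it, this rarely happens on clean data. So for a given $D$, level $k$ handles many clean instances in only a few of its blocks. We show that cancelling its regret in all blocks costs about $\sqrt{\ell_k\tau_k}$ clean abstentions in total. These costs decrease geometrically from level $k^*$ on.

Each block still contributes $\ell_k$ to the regret, and this sum is dominated by level $K$. Thus only the levels near $k^*$ and $K$ are expensive. Version (b) uses brackets of constant precision there and more precise brackets elsewhere.

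\section{Proof of Theorem \ref{thm:main}}

We treat the two errors separately, after recording the properties of a single round. Let $u_k$ be the probability that $\Pi_k$ abstains at $x_t$, so that $1=u_0\ge\dots\ge u_{K+1}=P_\perp$. We add a subscript $t$ when the round matters.

\begin{lemma}[Gaps]\label{lem:gap}
In every round and for every $0\le k\le K$:
\begin{enumerate}
\item[(i)] both terms in the definition of $\gamma_k$ are nonnegative, and $\gamma_k\le\eta_{I_k}u_k/4$;
\item[(ii)] $\sum_{k'\ge k}\gamma_{k'}\le u_k$;
\item[(iii)] the learner abstains with probability at most $2u_{K+1}+4\bar\gamma\,\1[\text{the round is contested}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All values $\delta^y(\pi)$ lie in $[0,1]$. If $\pi$ predicts at $x_t$, then $\delta^y$ has the same value on $\pi$ and on all its extensions. If $\pi$ abstains, Jensen's inequality and Hoeffding's lemma give
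\[
0\le\E_\Pi[\delta^y(\Pi_{k+1})\mid\Pi_k=\pi]-\delta^y(\pi)\le\eta_{I_k}/8 .
\]
This proves (i). With $s=\delta^0+\delta^1$, the sum in (ii) equals $\E_\Pi[s(\Pi_{K+1})-s(\Pi_k)]$. The difference is at most $1$, and it vanishes when $\Pi_k$ predicts. This proves (ii).

For (iii), since $\eta_{I_k}\le1/8$, Jensen's inequality gives $e^{-\delta^y(\pi)/8}\le\E_\Pi[e^{-\delta^y(\Pi_{k+1})/8}\mid\Pi_k=\pi]$. Iterating, $e^{-\delta^y(\Pi_0)/8}\le\E e^{-Y/8}$, where $Y$ is Bernoulli with mean $p=P_{1-y}$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\E e^{-(Y-p)/8}\le1+p(1-p)/64$. Hence $p-\delta^y(\Pi_0)\le p(1-p)/8$. Summing over $y$,
\[
\bar\gamma\le\sum_{k=0}^K\gamma_k\le\frac{P_0(1-P_0)+P_1(1-P_1)}8\le\frac{2\min\{P_0,P_1\}+P_\perp}8 .
\]
The learner abstains with probability at most $P_\perp+4\bar\gamma$. In an uncontested round the display gives $8\bar\gamma\le4\bar\gamma+P_\perp$, so this probability is at most $2P_\perp$.
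\end{proof}

\subsection{Misclassification Error Analysis}

\begin{lemma}[Misclassification Error]\label{lem:mis}
Algorithm~1 satisfies $\E[\Mis-\OPT]\lesssim\Lambda T/a$.
\end{lemma}

\begin{proof}
Given the past and $(x_t,y_t)$, the learner errs with probability $(P_{1-y_t}-2\bar\gamma)_+$. We bound the sum of these probabilities on an arbitrary sequence. Telescoping and Lemma~\ref{lem:gap}(i) give $P_{1-y_t}\le\delta^{y_t}(\Pi_0)+\sum_{k<k^*}\gamma_k+\bar\gamma$. In a contested round the positive part can be dropped. Therefore, in every round,
\begin{equation}\label{eq:round}
(P_{1-y_t}-2\bar\gamma)_+\le\delta^{y_t}(\Pi_0)+\sum_{k<k^*}\gamma_k-\bar\gamma\,\1[t\text{ is contested}].
\end{equation}

Let $\Phi$ be the potential of the root block at the empty chain. A new block has potential zero, so opening it does not change $\Phi$. By induction from level $K$, updating the counts with the learning rates held fixed increases $\Phi_{I_k}(\pi)$ by exactly $\delta^{y_t}(\pi)$. The expression \eqref{eq:pot} is nondecreasing in each $L_I(\pi b)$, and it is nonincreasing in $\eta_I$ by the power mean inequality. Raising the counters thus cannot decrease $\Phi$. So after round $T$ we have $\sum_t\delta_t^{y_t}(\Pi_0)\le\Phi$.

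Let $h$ attain $\OPT$, and choose in each $\Bc_I$ a bracket $b_I$ containing $h$. Chains of these brackets never contradict $h$. Write $\ell_I=\ell_k$ for a block of level $k$. By \eqref{eq:pot},
\[
\Phi_I(\pi)\le L_I(\pi b_I)+\ell_I/\eta_I=L_I(\pi b_I)+8\ell_I+\Gamma_I .
\]
Applying this throughout the tree gives $\Phi\le\OPT+\sum_I(8\ell_I+\Gamma_I)$.

Now sum \eqref{eq:round} over $t$. The final counters of the fine blocks cancel exactly against its last term. For a coarse block, the counter and the gaps total at most $\Gamma_I+\tau_k\eta_I/4\le2\sqrt{\ell_k\tau_k}$. Hence
\[
\E[\Mis-\OPT]\le8\sum_{k=0}^K\frac{\bar T\ell_k}{\tau_k}+2\sum_{k<k^*}\bar T\sqrt{\frac{\ell_k}{\tau_k}} .
\]
In the first sum, $\tau_k=2^{K-k}a$ and $\ell_k\lesssim\Lambda2^{(K-k)/2}$. In the second, $\tau_k>2^{k^*-1-k}a^2/\Lambda$ and $\ell_k\lesssim\Lambda2^{(k^*-k)/2}$. Both are bounded by geometric series with sum $O(\Lambda T/a)$.
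\end{proof}

\subsection{Abstention Error Analysis}

We first bound the gaps on an arbitrary subset of a block. We will apply the bound to sets of clean rounds.

\begin{lemma}\label{lem:self}
If $S$ is a set of contested rounds in a fine block $I$ of level $k$, then
\[
\sum_{t\in S}\gamma_{k,t}\le\Bigl(\ell_k\sum_{t\in S}u_{k,t}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_{I,t}$ and $\eta_{I,t}$ be the values at the start of round $t$. For $t\in S$ we have $\sum_{s\in S,\,s\le t}\gamma_{k,s}\le\Gamma_{I,t}+1\le\ell_k/\eta_{I,t}$. By Lemma~\ref{lem:gap}(i),
\[
\Bigl(\sum_{t\in S}\gamma_{k,t}\Bigr)^2\le2\sum_{t\in S}\gamma_{k,t}\frac{\ell_k}{\eta_{I,t}}\le\frac{\ell_k}2\sum_{t\in S}u_{k,t}.\qedhere
\]
\end{proof}

Next we show that a chain abstains on few old instances. Let $\Uc$ consist of $\X$ and all intersections of at most $\kappa$ sets $\{x:b(x)\ne b'(x)\}$ with $b,b'\in\Bc$. Recall that $\tau_{K+1}=a/2$.

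\begin{lemma}[Old Instances]\label{lem:age}
Let $\pi$ be a chain of length $k\in\{0,\dots,K+1\}$ in round $t$. Some $U\in\Uc$ contains every point where $\pi$ abstains and satisfies, for all integers $r\ge0$,
\[
\#\{s<t:\ t-s\ge r\tau_k,\ x_s\in U\}\le18\,\tau_k(1+r)^{-3}.
\]
\end{lemma}

\begin{proof}
Call $t-s$ the age of round $s$. At most $2\tau_k$ earlier rounds have age below $2\tau_k$. We show that, for each $i\ge1$, at most $8^{-i}\tau_k$ rounds with age in $[2^i\tau_k,2^{i+1}\tau_k)$ have $x_s\in U$. The lemma then follows by summing a geometric series. For $k=0$ there are no such ages, and we take $U=\X$. Let $k\ge1$.

In version (a), let $U$ be the set where the last bracket of $\pi$ abstains. Its scale is $1/(2T)$, so $U$ contains no instance that precedes its block. This includes all instances of age at least $\tau_{k-1}=2\tau_k$.

In version (b), let $U$ be the set where $\pi$ abstains. It belongs to $\Uc$ because $K+1\le\kappa$. All ages are below $\bar T=2^k\tau_k$, so we may assume $i<k$. Among the $i$ levels $k-i,\dots,k-1$, let $k'$ maximize $\rho_{k'}$, and write $\rho=\rho_{k'}$. At most $2\rho-1$ levels are within distance $\rho-1$ of $k^*$, and at most $\rho$ are within that distance of $K$. Hence $i+1\le3\rho$.

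Since $\tau_{k'}\le2^i\tau_k$, the rounds in question precede the current block of level $k'$. Since $8^\rho\tau_{k'}\ge2^{i+1}\tau_k$, they are among the rounds used to fit its brackets. If the scale was $1/(2T)$, these brackets abstain on none of them. Otherwise each of these brackets abstains on at most
\[
8^{-5\rho}\cdot8^\rho\tau_{k'}\le2^{-4(i+1)}2^i\tau_k\le8^{-i}\tau_k
\]
of them. One of these brackets belongs to $\pi$, which proves the claim.
\end{proof}

To pass from the history to $D$, we use the following consequence of the Vapnik--Chervonenkis relative deviation inequality.

\begin{lemma}[See {\cite[Theorem 5.1]{BBL05}}]\label{lem:vc}
Suppose a family of sets has at most $M$ traces on any $2m$ points. With probability at least $1-\theta$, every set $U$ in the family satisfies
\[
mD(U)\le2\,\#\{i\le m:Z_i\in U\}+4\log(4M/\theta).
\]
\end{lemma}

\begin{lemma}[Abstention Error]\label{lem:abs}
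Algorithm~1 satisfies $\E[\Abs]\lesssim a+\kappa d_\Bc\log^2T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}(iii), it suffices to bound the expected total of the following charges. In a clean round $t$, charge $2u_{K+1,t}$ to the index $K+1$. If the round is contested, also charge $4\gamma_{k,t}$ to each fine level $k$. The total charge of a round is at most $6$.

\paragraph{Epochs.} The first two clean rounds cost $O(1)$. For $j\ge0$ with $m=2^j\le T$, let \emph{epoch $j$} consist of the rounds that reveal $Z_{2m+1},\dots,Z_{4m}$. Let $t_j$ be the round that reveals $Z_m$. Every round $t$ in the epoch has $t-t_j>m$.

By Sauer's lemma, $\Uc$ has at most $1+(2m+1)^{2\kappa d_\Bc}$ traces on $2m$ points. Lemma~\ref{lem:vc} gives a number $\varphi\lesssim\kappa d_\Bc\log T$ such that, with probability at least $1-1/T$,
\begin{equation}\label{eq:uc}
mD(U)\le2\,\#\{i\le m:Z_i\in U\}+\varphi\qquad\text{for all }U\in\Uc .
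\end{equation}
Call epoch $j$ \emph{good} if \eqref{eq:uc} holds. This is determined before the epoch begins. The other epochs cost $O(\sum_j2^j/T)=O(1)$ in expectation.

Let $t$ lie in a good epoch $j$. Put $\beta_{k,t}=\E[u_{k,t}\mid\mathsf H_t]$ and $r_{k,t}=\lfloor(t-t_j)/\tau_k\rfloor$. The law of the random chain is fixed before $x_t$ is drawn. So $\beta_{k,t}$ is an average of the $D$-probabilities that chains of length $k$ abstain. The instances $Z_1,\dots,Z_m$ have age at least $r_{k,t}\tau_k$. Lemma~\ref{lem:age} and \eqref{eq:uc} therefore give
\begin{equation}\label{eq:beta}
m\beta_{k,t}\le36\,\tau_k(1+r_{k,t})^{-3}+\varphi .
\end{equation}
Call an index $k\in\{k^*,\dots,K+1\}$ \emph{settled} at $t$ if $m\beta_{k,t}\le2\varphi$. This is determined by $\mathsf H_t$.

\paragraph{Settled indices.} Let $k$ be the least settled index at $t$, if there is one. By Lemma~\ref{lem:gap}(ii) and $u_{K+1,t}\le u_{k,t}$, the indices from $k$ on are charged at most $6u_{k,t}$ in total. The conditional mean of this charge is at most $12\varphi/m$. An epoch has at most $2m$ rounds, and there are $O(\log T)$ epochs. So the settled indices cost $O(\varphi\log T)$.

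\paragraph{Unsettled indices.} Fix $k$, $j$ and $r$. Let $S$ be the set of rounds $t$ of epoch $j$ at which $k$ is unsettled and $r_{k,t}=r$, with $S=\emptyset$ if the epoch is not good. For $t\in S$, \eqref{eq:beta} gives $m\beta_{k,t}\le72\tau_k(1+r)^{-3}$. Whether $t\in S$ is determined by $\mathsf H_t$, and $|S|\le2m$. Hence
\[
\E\sum_{t\in S}u_{k,t}=\E\sum_{t\in S}\beta_{k,t}\lesssim w_{j,r}:=\min\{2^j,\ \tau_k(1+r)^{-3}\}.
\]
Since $t-t_j>2^j$, the set $S$ is empty unless $2^j<(1+r)\tau_k$. We sum only over such pairs $(j,r)$.

For fixed $r$, the terms $\sqrt{w_{j,r}}$ with $2^j\le\tau_k(1+r)^{-3}$ form a geometric series. There are $O(\log(2+r))$ other terms. Therefore
\begin{equation}\label{eq:sum}
\sum_{j,r}\sqrt{w_{j,r}}\lesssim\sqrt{\tau_k}\sum_{r\ge0}\frac{\log(2+r)}{(1+r)^{3/2}}\lesssim\sqrt{\tau_k}.
\end{equation}
For $k=K+1$, the expected charge is $\lesssim\sum_{j,r}w_{j,r}\le(\sum_{j,r}\sqrt{w_{j,r}})^2\lesssim a$.

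For a fine level $k$, the set $S$ lies in an interval of length $\tau_k$, so it meets at most two blocks of that level. By Lemma~\ref{lem:self} and Jensen's inequality, the expected charge to $k$ on $S$ is $O(\sqrt{\ell_kw_{j,r}})$. By \eqref{eq:sum}, the unsettled fine levels cost at most a constant times
\[
\sum_{k\ge k^*}\sqrt{\ell_k\tau_k}\lesssim\sum_{i\ge0}\sqrt{\Lambda2^{i/2}\cdot2^{-i}a^2/\Lambda}\lesssim a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Lemmas~\ref{lem:mis} and~\ref{lem:abs} with $T^{1-\alpha}\le a<2T^{1-\alpha}$.
\end{proof}

\section{Learning without Brackets: Proof of Theorem \ref{thm:equiv}}

Let $q=n^3J$, and assume for now that $T=(nq)^J$. For $0\le j\le J$, partition $[T]$ into consecutive \emph{windows of scale $j$}, each of length $(nq)^j$. Let $e_j(t)$ be the last round of the one containing $t$, so that $e_0(t)=t$. For $j\ge1$, split each window into $n$ consecutive \emph{segments} of equal length. Each segment consists of $q$ windows of scale $j-1$.

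Let $\Ac(v\mid\sigma,x)$ be the probability that the given $(\mu,\nu)$-learner outputs $v$ on $x$ after being fed the labeled sequence $\sigma$. Round the probabilities of $0$ and $1$ down to multiples of $1/J$, and move the remainder to $\perp$. Against realizable adversaries that ignore its actions, the rounded rule has expected errors at most $\mu n$ and $(\nu+2/J)n$.

Let $G_t=\{(h(x_1),\dots,h(x_t)):h\in\Hc\}$. For $j\in[J]$, let $S^j_t$ consist of one independent uniform round from each segment that precedes the segment of $t$ in its window of scale $j$. For $g\in G_{t'}$ with $t'\ge t$, define
\[
F_t^j(g;v)=\E_{S_t^j}\ \Ac\bigl(v\mid(x_s,g_s)_{s\in S_t^j},\,x_t\bigr).
\]
For a distribution $p$ on $G_{t'}$, put $F_t^j(p;v)=\E_{g\sim p}F_t^j(g;v)$.

\subsection{Labelings Chosen in Hindsight}

The following lemma allows the labeling to depend on future clean instances. This is harmless because $n$ labels carry little information about a random round of a long segment.

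\begin{lemma}\label{lem:replay}
Let $W$ be a window of scale $j\ge1$ with last round $e$.
\begin{enumerate}
\item[(i)] For every instance sequence and every $g\in G_e$, $\ \sum_{t\in W}F_t^j(g;1-g_t)\le\mu|W|$.
\item[(ii)] In any interaction, and for any random $g\in G_e$ that may depend on the entire interaction,
\[
\E\sum_{t\in W}\1[c_t=0]\,F_t^j(g;\perp)\le\bigl(\nu+3/\sqrt J\bigr)|W| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $s_i$ uniformly from the $i$th segment of $W$, independently of everything else. Put $(C_i,X_i,Y_i)=(c_{s_i},x_{s_i},g_{s_i})$. The two left-hand sides are $|W|/n$ times the expected numbers of mistakes and of clean abstentions of $\Ac$ on this sequence of length $n$. Part (i) follows because a realizable adversary can inject each such sequence.

For (ii), fix $i$ and $s_1,\dots,s_{i-1}$, and let $Y=(Y_1,\dots,Y_{i-1})$. For $t$ in segment $i$, let $Q_t$ be the law of $x_t$ given $(\mathsf H_t,Y)$. When $c_t=0$, its law given $\mathsf H_t$ alone is $D$. The chain rule for mutual information gives
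\[
\sum_t\E\bigl[\1[c_t=0]\,\mathrm{KL}(Q_t\|D)\bigr]\le\sum_tI(Y;x_t\mid\mathsf H_t)\le H(Y)\le n,
\]
where $H$ denotes entropy. The segment has at least $q$ rounds. By the inequalities of Pinsker and Jensen, the average of $\E[\1[c_t=0]\TV(Q_t,D)]$ over the segment is at most $\sqrt{n/q}=1/(n\sqrt J)$.

Let $\tilde Q_i$ be the law of $X_i$ given $(C_{\le i},X_{<i},Y_{<i})$. These variables are functions of $(s_{\le i},\mathsf H_{s_i},Y)$. Convexity of total variation thus gives
\begin{equation}\label{eq:tv}
\E\bigl[\1[C_i=0]\,\TV(\tilde Q_i,D)\bigr]\le1/(n\sqrt J).
\end{equation}

Consider the adversary that generates $C_1,X_1,Y_1,C_2,\dots$ from their successive conditional laws, with two changes. When $C_i=0$, it lets $X_i$ be a fresh draw from $D$. If the sampled label is inconsistent with $\Hc$ and the earlier examples, it uses the other label. This adversary is realizable and ignores the learner's actions, so $\Ac$ has at most $(\nu+2/J)n$ expected clean abstentions against it.

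Couple its sequence to the original one step by step, using maximal couplings. The original labels are consistent with $\Hc$, so the first difference can only occur at a clean instance. By \eqref{eq:tv}, the sequences differ with probability at most $1/\sqrt J$. The expected number of clean abstentions on the original sequence is therefore at most $(\nu+2/J+1/\sqrt J)n$.
\end{proof}

\subsection{Stable Forecasts of the Best Labeling}

The \emph{record} $\mathsf R_t$ consists of $y_1,\dots,y_{t-1}$ and, for each $t'\le t$, the set $G_{t'}$ and the table of all values $\Ac(v\mid(x_s,g_s)_{s\in S},x_{t'})$. Here $g\in G_{t'}$, $S\subseteq[t'-1]$ and $|S|<n$. The complete record $\mathsf R_{T+1}$ consists of $\mathsf R_T$ and $y_T$. Because of the rounding, only finitely many complete records are possible. Each determines a labeling $g^*\in G_T$ that attains $\OPT$, with ties broken lexicographically.

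A \emph{forecaster} maps each record $\mathsf R_t$ to a distribution $p_t$ on $G_t$. Define
\begin{align*}
\mathrm{Reg}&=\frac1J\sum_{j=1}^J\sum_{t=1}^T\bigl(F_t^j(p_t;1-y_t)-F_t^j(g^*;1-y_t)\bigr),\\
\mathrm{Drift}&=\frac1J\sum_{j=1}^J\sum_{t=1}^T\bigl|F_t^j(p_t;\perp)-F_t^j(p_{e_j(t)};\perp)\bigr| .
\end{align*}
Let $\xi=2\sqrt{d\log(nJ+1)/J}$. We assume $\xi\le1$, since the bounds of Theorem~\ref{thm:equiv} are trivial otherwise.

\begin{lemma}\label{lem:stable}
Some forecaster has $\mathrm{Reg}\le2\sqrt\xi\,T$ and $\mathrm{Drift}\le3\sqrt\xi\,T$ on every complete record.
\end{lemma}

\begin{proof}
First fix a distribution on complete records, and let $p_t$ be the law of $(g^*_1,\dots,g^*_t)$ given $\mathsf R_t$. We show that $\E[\mathrm{Reg}]$ and $\E[\mathrm{Drift}]$ are at most $\xi T$.

For a function $L$ of the complete record and $s\le s'$, let $\Delta(L;s,s')$ be the expected total variation distance between the laws of $L$ given $\mathsf R_s$ and given $\mathsf R_{s'}$. Pinsker's inequality gives $\Delta(L;s,s')^2\le H(L\mid\mathsf R_s)-H(L\mid\mathsf R_{s'})$. By Cauchy--Schwarz, for $s_1\le s_1'\le s_2\le\dots\le s_m'$,
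\begin{equation}\label{eq:info}
\frac1m\sum_{i=1}^m\Delta(L;s_i,s_i')\le\sqrt{H(L\mid\mathsf R_{s_1})/m}.
\end{equation}

The table of round $t$ is part of $\mathsf R_t$, and $y_t$ is part of $\mathsf R_{t+1}$. Write $S=S_t^j$, and let $g_S^*$ be the restriction of $g^*$ to $S$. The $(j,t)$ term of $\mathrm{Reg}$ has mean at most $\E_S\Delta(g^*_S;t,t+1)$. The $(j,t)$ term of $\mathrm{Drift}$ has mean at most
\begin{equation}\label{eq:split}
\E_S\,\Delta\bigl(g_S^*;t,e_{j-1}(t)\bigr)+\E_S\,\Delta\bigl(g_S^*;e_{j-1}(t),e_j(t)\bigr).
\end{equation}

Fix a segment of scale $j$. The law of $S$ is the same for all its rounds, and $H(g_S^*)\le n$ for each value of $S$. By \eqref{eq:info}, the bounds on the terms of $\mathrm{Reg}$ average at most $\sqrt{n/q}\le\xi/2$ over the segment. For the first term of \eqref{eq:split}, group the rounds of the segment by their position within their window of scale $j-1$. Each group has $q$ rounds, and their intervals $[t,e_{j-1}(t)]$ are disjoint. So this term also averages at most $\xi/2$.

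For the second term of \eqref{eq:split}, fix $t$ and the sets $S_t^1,\dots,S_t^J$. Let $L$ be the restriction of $g^*$ to their union, which consists of at most $nJ$ rounds before $t$. Given $\mathsf R_t$, Sauer's lemma leaves at most $(nJ+1)^d$ values for $L$. Each $g^*_{S_t^j}$ is a function of $L$. Applying \eqref{eq:info} along $e_0(t)\le\dots\le e_J(t)$,
\[
\frac1J\sum_{j=1}^J\Delta\bigl(g^*_{S_t^j};e_{j-1}(t),e_j(t)\bigr)
\le\frac1J\sum_{j=1}^J\Delta\bigl(L;e_{j-1}(t),e_j(t)\bigr)\le\frac\xi2 .
\]
This proves both bounds in expectation.

So for each distribution on complete records, some forecaster has $\E[\mathrm{Reg}+\xi^{-1/2}\mathrm{Drift}]\le2\sqrt\xi\,T$. The forecasters form a finite product of simplices. The objective is continuous and convex in the forecaster, and linear in the distribution. By the minimax theorem, a single forecaster has
\[
\mathrm{Reg}+\xi^{-1/2}\,\mathrm{Drift}\le2\sqrt\xi\,T
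\]
on every complete record. The lemma follows from $\mathrm{Drift}\ge0$ and $\mathrm{Reg}\ge-T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
The learner runs the forecaster of Lemma~\ref{lem:stable}. In round $t$ it outputs $v$ with probability $\frac1J\sum_jF_t^j(p_t;v)$, using fresh randomness.

We have $F_t^j(g^*;1-y_t)\le F_t^j(g^*;1-g_t^*)+\1[g_t^*\ne y_t]$. Lemmas~\ref{lem:replay}(i) and~\ref{lem:stable} therefore give $\E[\Mis-\OPT]\le(\mu+2\sqrt\xi)T$. For the abstentions,
\[
\E[\Abs]\le\E[\mathrm{Drift}]+\frac1J\sum_{j=1}^J\E\sum_{t=1}^T\1[c_t=0]\,F_t^j(p_{e_j(t)};\perp)
\le\bigl(3\sqrt\xi+\nu+3/\sqrt J\bigr)T .
\]
The last step applies Lemma~\ref{lem:replay}(ii) to each window, with $g$ drawn from the forecast at its last round.

For general $T\ge(nq)^{J+1}$, restart this learner every $(nq)^J$ rounds, and predict $0$ on the at most $T/J$ remaining rounds. The optima of the separate periods sum to at most $\OPT$. This proves the stated bounds.

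For the equivalence, agnostic learnability clearly implies realizable learnability. Conversely, suppose that $\Hc$ shatters $2n$ points. A uniform $D$ on them with a uniformly random labeling forces $2\mu+\nu\ge1/2$ at horizon $n$, because each instance is new with probability at least $1/2$. So a realizably learnable class has finite VC dimension. Given $\varepsilon>0$, choose $n$ with $\mu,\nu\le\varepsilon$, and then $J$ with $\zeta\le\varepsilon$. Both errors are at most $2\varepsilon T$ for all large $T$.
\end{proof}

\section{Lower Bounds: Proof of Theorem \ref{thm:lower}}

\begin{proof}
Our adversaries ignore the learner's actions and use $\lfloor T/m\rfloor\ge T/(2m)$ phases of length $m\le T$. In each phase they inject i.i.d.\ draws from a distribution determined by the earlier phases. Leftover rounds show the origin with label $1$.

Condition on the adversary's choices before a phase. Until the end of that phase, the learner's view is the same as against an adversary that injects this prefix and lets the phase be clean. So the number $m_\perp$ of abstentions in any phase satisfies $\E[m_\perp]\le A$.

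\paragraph{Random labels.} We adapt the majority construction of \cite{BPS09}. Consider the halfspaces $\{x:\sum_ix_i/\theta_i\le1\}$, and maintain for each $i\in[d]$ an open interval of values of $\theta_i$, initially $(0,1)$. A phase uses one point on each coordinate axis, at the midpoint of the corresponding interval. Instances are uniform on these $d$ points, and labels are independent fair bits. After the phase, keep the half of each interval that gives its point the majority label. In the end a single halfspace $h$ agrees with all these majorities.

Within a phase, let $V_i$ be the sum of $2y_t-1$ over the rounds that show point $i$. Let $V_i^\perp$ be the part of this sum from rounds with an abstention. For $m\ge d$ we have $\E V_i^2=m/d$ and $\E V_i^4\le4(m/d)^2$. H\"older's inequality then gives $\sum_i\E|V_i|\ge\sqrt{dm}/2$. The decision to abstain is independent of the current label, so $V_i^\perp$ is a sum of martingale differences. Hence $\sum_i\E(V_i^\perp)^2=\E[m_\perp]$, and $\sum_i\E|V_i^\perp|\le\sqrt{dA}$.

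The learner makes $\E[m-m_\perp]/2$ mistakes in expectation. The halfspace $h$ makes $(m-\sum_i|V_i|)/2$ mistakes in the phase. On the rounds where the learner predicts, it makes at most $(m-m_\perp-\sum_i|V_i|+\sum_i|V_i^\perp|)/2$. So each phase contributes at least
\[
\frac{\sqrt{dm}}4-\frac A2\ \text{ to }\E[\Mis-\OPT],\qquad
\frac{\sqrt{dm}}4-\frac{\sqrt{dA}}2\ \text{ to }\E[\Mis-\OPTc].
\]
Taking $m=\lceil16A\rceil$ proves (b). Taking $m=\lceil16A^2/d\rceil$ proves (a) when $A\le\sqrt{dT/17}$.

\paragraph{The remaining range of (a).} For completeness, we realize the tree construction of \cite{EG26} (see also \cite{YB26,BEGNY26}) with halfspaces $\{x:\langle w,x\rangle\le1\}$. Let $d\ge2$, $k=\lfloor d/2\rfloor$, $m=\lceil4A\rceil$ and $s=\lceil8m/k\rceil$. In each of $k$ orthogonal coordinate planes, maintain a nonempty open set $W$ of values for that part of $w$.

Take a closed disc in $W$ that avoids the origin, and distinct boundary points $w_1,\dots,w_s$ near its farthest point from the origin. The tangent at $w_i$ has the form $\langle w,v_i\rangle=1$, with $\langle w_{i'},v_i\rangle<1$ for $i'\ne i$. So just outside the disc near $w_i$ there is a nonempty open set $W_i\subseteq W$ whose members label $v_i$ with $0$ and every other $v_{i'}$ with $1$. In each phase and each plane, choose a secret uniform index $i$, label accordingly, and continue with $W_i$. Instances are uniform on the $ks$ points. Thus $\OPT=0$.

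Call a round \emph{new} if, so far in the phase, its instance has not appeared, the secret point of its plane has not appeared, and its plane has been visited fewer than $s/2$ times. By a union bound and Markov's inequality, a round is new with probability at least $1-4m/(ks)\ge1/2$. Given the learner's view in a new round, each label has probability at least $1/s$. Each phase therefore contributes at least $(m/2-A)/s\gtrsim d$ expected mistakes, for a total of $\Omega(dT/A)$.
\end{proof}

\section{Discussion}

Against adaptive injections, arbitrary labels do not change which classes are learnable. Under the assumptions of \cite{Mon26}, they also permit the tradeoff that was known for realizable labels. Three questions remain.

\paragraph{Rates without brackets.} For fixed $n$, the term $\zeta$ in Theorem~\ref{thm:equiv} decays only as a power of $1/\log T$. We do not know whether a polynomial realizable rate always implies a polynomial agnostic rate.

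\paragraph{Fixed targets.} Lemma~\ref{lem:replay} uses a realizable adversary that chooses its labels online. We do not claim the equivalence for the weaker requirement of learning a target fixed in advance.

\paragraph{Dimension and computation.} For halfspaces, a factor $\log(2d)$ separates Corollary~\ref{cor:half} from Theorem~\ref{thm:lower}(a). Also, Algorithm~1 sums over all chains, and the learner of Theorem~\ref{thm:equiv} comes from a minimax argument. Neither is claimed to be efficient.

\end{document}
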